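# Power-Distortion Metrics for Inversely Matched Gaussian Sensor Networks: A Converse Beyond the Cut-Set Bound

Claude

*Autonomous unpublished manuscript*

*Abstract*—A vehicle that gathers data from a Gaussian sensor network needs to know the distortion attainable at each location. Akyol and Mitra bracket this distortion between an amplify-and-forward upper bound and a cooperative lower bound, and observe that the two separate when good sensors have poor links. This paper locates the optimum inside that gap, for one channel use per source sample and no feedback. We prove a new lower bound that holds for every network and every block code. Together with a layered lattice scheme, it determines the optimal distortion within a factor $C^{K+1}\ell^{35}$. Here $C$ is universal, $K$ is the number of sensors with observation SNR above one, and $\ell$ is logarithmic in the number of sensors and the total received power. The gains and the number of other sensors are arbitrary. Two consequences follow, both with $K=1$. First, the cut-set bound can be loose by a factor nearly linear in the number of sensors, in a network where amplify-and-forward is nearly optimal. Second, there are networks with identical upper and lower metrics whose optimal distortions sweep the whole interval between them, up to polylogarithmic factors.

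## I. INTRODUCTION

In the model of Akyol and Mitra [1], static sensors observe a Gaussian source in noise and transmit to an autonomous vehicle (AV) over a Gaussian multiple-access channel. The optimal distortion is unknown, so the AV plans its path with one of two surrogates. The upper metric is the distortion of amplify-and-forward (AF). The lower metric follows from data processing and maximal correlation. The experiments in [1] show that the two are close when better sensors have better links, and drift apart when the order is reversed. This paper asks which metric is at fault in that *inversely matched* case.

Consider $n$ noisy sensors near the AV and one accurate sensor far from it. By beamforming, the noisy sensors can deliver an estimate with SNR of order $n$. If the AV had this estimate as side information, Wyner–Ziv coding at the accurate sensor would *multiply* it by that sensor's channel SNR. AF only adds the two SNRs, while cut-set arguments permit the product.

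We show that the product is generally out of reach. Sensors that beamform also forward their observation noise, and this noise masks the accurate sensor. Up to polylogarithmic factors, the only remedy is to transmit on a lattice whose spacing exceeds the accurate sensor's signal, and each sensor must pay for that spacing from its own power.

AF is known to be optimal in symmetric networks [2] and when sensing and channel qualities are proportional [3]. Its power allocation is derived in [4], and asymmetric networks are studied in [5]. Converses for correlated sources on this channel, such as [3], [6], [7], rest on data processing, auxiliary variables and maximal correlation. The bound of [8] applies to separation-based codes. For message transmission, [9] approximates the capacity of the diamond relay network within a gap logarithmic in the number of relays, and [10], [11] show that the cut-set bound is not tight for relay networks. We know of no earlier converse that captures the masking effect for arbitrary block codes in the present model.

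The contributions are the following:

- We derive a lower bound for all networks in which noisy sensors obtain no beamforming gain beyond that of AF, up to a polylogarithmic factor (Theorem 1).
- We give an explicit metric that approximates the optimal distortion under individual or weighted sum-power constraints (Theorem 2, Corollary 1). The approximation factor is polylogarithmic when the number $K$ of accurate sensors is bounded, and grows exponentially in $K$.
- We transfer the result to field reconstruction with unit weights, when the total received power is at most $e^M-1$ for $M$ sensors (Theorem 3).
- We show that either metric of [1] can be polynomially wrong, and that both can prefer the same wrong location (Section IV).

The main tool is Lemma 3. If a sum of independent signals from weak sensors, plus Gaussian noise, has large Fisher information in every direction, then each summand is determined almost exactly by a low-rate description. This is an inverse theorem in the spirit of the Kolmogorov–Rogozin inequality [12], with constants free of the block length. Its proof borrows Pisier's method of isolating the linear part of a function by polynomial approximation along the noise semigroup [13]. The achievability scheme combines two known ideas, computation over the channel [14] and modulo signaling with receiver side information [15].

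Section II gives the model, Section III the bounds, and Section IV the examples. Section V concludes. The appendices prove three supporting lemmas.

## II. COMMUNICATION MODEL

### A. Notation

Logarithms are natural unless a base is shown. For a random vector, $\|X\|^2=\mathbb E|X|^2$. The relation $\succeq$ is the positive semidefinite order. The letters $C$ and $c$ denote positive universal constants that may change from line to line. Empty sums and maxima are zero.

### B. Problem Definition

Let $S,W_1,\dots,W_M,Z$ be independent standard Gaussian vectors in $\mathbb R^N$. Sensor $m$ observes
$$U_m=\beta_mS+W_m,\qquad \beta_m\ge0,\qquad b_m\triangleq\beta_m^2 .$$
It has channel gain $\alpha_m$ and power $P_m$. We absorb the gain into the signal. Thus $X_m$ is an arbitrary function of $U_m$ with $\|X_m\|^2\le Np_m$, where $p_m\triangleq\alpha_m^2P_m$, and the AV receives
$$Y=\sum_mX_m+Z .$$
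The source reconstruction metric $J_S(\boldsymbol P)$ is the infimum of $\|S-\hat S(Y)\|^2/N$ over all block lengths and codes. We write
$$\ell\triangleq\Big\lceil 2\log_2\Big(1+M+\sum_mp_m\Big)\Big\rceil\ge2 .$$
AF with power control attains distortion $1/(1+s)$, where
$$s\triangleq\max\Big\{\frac{(\sum_m\beta_ma_m)^2}{1+\sum_ma_m^2}\;:\;a_m^2\le\frac{p_m}{1+b_m}\Big\}.$$

The weighted sum-power constraint $\sum_m r_mP_m\le P_T$ reads $\sum_mp_m/g_m\le1$, with $g_m\triangleq\alpha_m^2P_T/r_m$. The optimal distortion is then denoted by $J_S(P_T)$. With $h_m\triangleq g_m/(1+b_m)$ and $B\triangleq\sum_mb_m$, the two metrics of [1, Theorem 2] are
$$\frac1{J_S^U(P_T)}=1+\sum_m\frac{b_mh_m}{1+h_m},\qquad J_S^L(P_T)=\frac1{1+B}\Big(1+\frac B{1+\Gamma}\Big).\tag{1}$$
Here $\Gamma$ is the largest root of $\sum_mb_mh_m/(\Gamma-h_m)=1$, so $\Gamma\ge\sum_mb_mh_m$.

## III. DISTORTION METRICS

### A. Source Reconstruction

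The lower bound divides the sensors into three sets. Those in $\mathcal R$ are revealed to the AV, those in $\mathcal E$ are granted full beamforming gain, and those in $\mathcal D$ are treated as distributed.

**Theorem 1.** *For every network and every partition $(\mathcal R,\mathcal D,\mathcal E)$ of the sensors,*
$$\frac1{J_S(\boldsymbol P)}\le C\ell^{27}\Big[\sigma+\sum_{\mathcal D}b_mp_m+\Big(1+\sum_{\mathcal R}b_m+\max_{\mathcal D}b_m\Big)(1+G)\Big],\tag{2}$$
*where $G\triangleq(\sum_{\mathcal E}\sqrt{p_m})^2$ and*
$$\sigma\triangleq\max\Big\{\Big(\sum_{\mathcal D}\beta_ma_m\Big)^2:\sum_{\mathcal D}a_m^2\le1,\ a_m^2\le p_m\Big\}.$$

*Proof:* Fix a code. Put $\tau=1/(8\ell^5)$, $\kappa=\ell/\tau^2=64\ell^{11}$, $V=\sum_{\mathcal D}X_m$ and $X_0=\sum_{\mathcal E}X_m$. Then $\|X_0\|^2\le NG$.

*Step 1: weak sensors.* Suppose that $\mathcal R$ is empty and that
$$|\mathcal D|\le2^\ell,\qquad\sum_{\mathcal D}p_m\le2^\ell,\qquad b_m\le\tau^2/2\ \text{ for }m\in\mathcal D.\tag{3}$$
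Sums in this step run over $\mathcal D$. Let $\nu=1+\sum b_mp_m\le2^\ell$. Using only (3) and $\|X_0\|^2\le NG$, we show that
$$\frac2NI(S;Y)\le\log\big[C\ell^{17}(\nu+\sigma+G)\big].\tag{4}$$

Let $t$ be the least integer with $2^t\ge\kappa\nu$, so that $t\le C\ell$. Lemma 2 (Appendix B) supplies noise covariances $Q_0\succeq I$ and $Q_j\succeq2Q_{j-1}$. For each $0\le j\le t$, the whitened signals $Q_j^{-1/2}X_m$ satisfy the hypotheses of Lemma 3 (Appendix C) and have energy at most $2^{-j}Np_m$. That lemma gives descriptions $X_m^{(j)}$, each distributed like $X_m$ and generated from $X_m$ with independent randomness, such that
$$\sum\big\|Q_j^{-1/2}(X_m-X_m^{(j)})\big\|^2\le C\ell^4N,\tag{5}$$
$$\sum b_m\,I(U_m;X_m^{(j)})\le\kappa\nu2^{-j}N.\tag{6}$$
In (6), the additive terms of Lemma 3 total at most $2^{1-2\ell}N\le2^{-\ell-1}N\le\kappa2^{-t}N$.

Let $Y_t=V+X_0+Q_t^{1/2}Z$. Given $S$, the vectors $V$ and $X_0$ are independent. Also $h(Y)\le h(Y_t)$. Lemma 2(ii) therefore yields
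$$I(S;Y)\le h(Y)-h(V+Z|S)\le I(S,X_0;Y_t)+\tfrac N2\log2^t+N.\tag{7}$$

Now give the receiver all the descriptions $X_m^{(t)}$. They are independent of each other and of $X_0$ given $S$. By Lemma 1(d) and (6), their information about $(S,X_0)$ is at most $\sum I(S;X_m^{(t)})\le N$. Subtracting them from $Y_t$, we obtain
$$I(S,X_0;Y_t)\le N+I(\xi;\xi+Z),\qquad\xi=Q_t^{-1/2}\Big(X_0+\sum(X_m-X_m^{(t)})\Big).\tag{8}$$

We bound the last information through the seminorm $\omega$ of Appendix A. With $X_m^{(-1)}=X_m$, write
$$\xi=Q_t^{-1/2}X_0+\sum_{j=0}^t\sum_m\xi_{m,j},\qquad\xi_{m,j}=Q_t^{-1/2}\big(X_m^{(j-1)}-X_m^{(j)}\big).$$
Since $Q_t\succeq2^{t-j}Q_j$, (5) gives $\sum_m\|\xi_{m,j}\|^2\le C\ell^42^{j-t}N$. There are three kinds of terms.

- Let $j\ge1$. The two descriptions in $\xi_{m,j}$ are independent given $U_m$, so Lemma 1(d) and (6) give $\sum_mI(S;\xi_{m,j})\le3\kappa\nu2^{-j}N$. By Lemma 1(c) and Cauchy–Schwarz, $\omega(\sum_m\xi_{m,j})\le C\ell^2N$.
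- Let $j=0$. Then $I(S;\xi_{m,0})\le I(S;U_m)\le Nb_m/2$ and $\|\xi_{m,0}\|\le2^{1-t/2}\sqrt{Np_m}$. For $C$ large enough, the numbers $a_m=2^{t/2}\|\xi_{m,0}\|/(C\ell^2\sqrt N)$ are feasible in the definition of $\sigma$. By Lemma 1(c), $\omega(\sum_m\xi_{m,0})\le C\ell^2N(1+\sqrt{\sigma2^{-t}})$.
- Finally, $\omega(Q_t^{-1/2}X_0)\le N\sqrt{G2^{-t}}$.

Summing, $\omega(\xi)\le C\ell^3N\big(1+\sqrt{(\sigma+G)2^{-t}}\big)$. Lemma 1(b), (7) and (8) now give
$$e^{2I(S;Y)/N}\le C\ell^6(2^t+\sigma+G).$$
Since $2^t\le2\kappa\nu$, this proves (4).

*Step 2: the general case.* Let $b'=2\tau^{-2}\max_{\mathcal D}b_m$. Give the AV the side information $\Omega=(U_{\mathcal R},\sqrt{b'}S+W')$, where $W'$ is a fresh standard Gaussian vector. With $\Lambda=1+b'+\sum_{\mathcal R}b_m$,
$$I(S;Y)\le\tfrac N2\log\Lambda+I(S;Y|\Omega).$$
Given $\Omega=o$, the signals of $\mathcal R$ are known, and $S$ is Gaussian with covariance $I/\Lambda$. After a shift and a rescaling, the other sensors form a network of the same type with observation SNRs $b_m/\Lambda$. These are at most $\tau^2/2$ on $\mathcal D$. Let $p_m(o)$ and $G(o)$ be the conditional powers of $X_m$ and $X_0$. Their means are at most $p_m$ and $G$.

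The event $\sum_mp_m(\Omega)>2^\ell$ has probability $\pi\le2^{-\ell/2}$. On it we use the capacity bound $\frac2NI(S;Y|\Omega=o)\le\log(1+M\sum_m p_m(o))$. By Jensen's inequality, this contributes at most $\pi\log(1+2^\ell/\pi)\le C$.

Off this event, (4) applies. Its right side is nonnegative, nondecreasing and concave in the powers. For $\sigma$, concavity follows by substituting $y_m=a_m^2$, since $(\sum\beta_m\sqrt{y_m})^2$ is concave and the constraints are linear. Averaging over $\Omega$ gives
$$e^{2I(S;Y)/N}\le C\ell^{17}\Big[\Lambda(1+G)+\sigma+\sum_{\mathcal D}b_mp_m\Big].$$
The distortion is at least $e^{-2I(S;Y)/N}$, and $b'=128\ell^{10}\max_{\mathcal D}b_m$. This proves (2). ∎

**Remark 1.** *The lower metric of [1] credits the sensors with the coherent power $(\sum\sqrt{b_mp_m/(1+b_m)})^2$. In (2), the only coherent term for $\mathcal D$ is $\sigma$. If $b_m\le1$ on $\mathcal D$, then $\sigma\le3s$, as one sees by dividing a maximizer by $\sqrt2$. Beyond AF, these sensors contribute only the incoherent sum $\sum b_mp_m$.*

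Next, we show that the bound is nearly attained. Call sensor $m$ *noisy* if $b_m\le1$ and *accurate* otherwise. Let $K$ be the number of accurate sensors. For $x\ge1$, define
$$\lambda(x)\triangleq1+\sum_{m\text{ noisy}}b_m\min\Big(1,\frac{p_m}x\Big),\qquad L(x)\triangleq\lambda(x)+\max_{m\text{ accurate},\ p_m>x}b_m,$$
$$\Theta\triangleq\inf_{x\ge1}\,xL(x).$$
Informally, $L(x)$ bounds the SNR of the side information that can be delivered above the power level $x$. The signals below that level can multiply it by $x$.

**Theorem 2.** *For every network,*
$$\frac{c}{64^K\ell^{8}}\,(s+\Theta)\le\frac1{J_S(\boldsymbol P)}\le C(K+1)^3\ell^{27}\,(s+\Theta).\tag{9}$$

*Proof:* For the right inequality, fix $x\ge1$ and let $\mathcal R=\{m:p_m>x\}$. Put the remaining noisy sensors in $\mathcal D$ and the remaining accurate sensors in $\mathcal E$. Then
$$\sigma\le3s,\qquad\sum_{\mathcal D}b_mp_m\le xL(x),\qquad\sum_{\mathcal R}b_m\le(K+1)L(x),\qquad G\le K^2x,$$
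and Theorem 1 applies.

AF gives $1/J_S\ge s$. For the left inequality it therefore suffices to attain distortion $C64^K\ell^8/\Theta$. We describe a symbol-by-symbol scheme, so all variables below are scalar.

*Choice of accurate sensors.* Sort the accurate sensors with $p_m>1$ by decreasing $p_m$, breaking ties by decreasing $b_m$. Keep those whose $b_m$ exceeds that of all their predecessors, and label them $1,\dots,k$. Put $x_i=p_i$, $x_{k+1}=1$ and $b_0=0$. Then
$$\Theta\le x_i\lambda(x_i)+x_ib_{i-1},\qquad1\le i\le k+1.$$
Take the largest $i$ with $x_i\lambda(x_i)\ge\Theta/2$. It exists because $i=1$ qualifies. Discard the sensors before it and relabel. Now $0\le k\le K$ and
$$\lambda(x_1)\ge\frac\Theta{2x_1},\qquad b_i\ge\frac\Theta{2x_{i+1}}\quad(1\le i\le k).\tag{10}$$
For $0\le i\le k$, let $d_i$ be the largest power of two not exceeding $\max(\sqrt{x_{i+1}},2\ell)$. Set
$$\delta_i=8^i\ell^3d_i/\sqrt\Theta,\qquad q_i=d_{i-1}/d_i\quad(i\ge1).$$
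Each $q_i$ is a positive integer, $\sqrt{x_{i+1}}/2\le d_i\le2\ell\sqrt{x_{i+1}}$, and $\ell\le d_k\le2\ell$.

*Noisy sensors.* If $\lambda(x_1)\le26\ell^3$, they stay silent, and we set $A_0=\tilde S_0=0$.

Otherwise, note that sensors with $b_m\le2^{-\ell}$ contribute at most 1 to $\lambda(x_1)$. Hence one of the $\ell$ remaining dyadic classes, say $b/2<b_m\le b$, contributes at least $(\lambda(x_1)-2)/\ell$. Only this class transmits. Give its members the duty cycles
$$\pi_m=\frac{\min(1,p_m/x_1)}{12\ell^2},\qquad\text{so that}\qquad\sum\pi_m\ge\frac{\lambda(x_1)-2}{12\ell^3b}\ge2 .$$
Lay intervals of lengths $\pi_m$ end to end, and activate the sensors whose intervals meet a uniformly shifted copy of $\mathbb Z$. Sensor $m$ is active with probability $\pi_m$, and at least $\frac12\sum\pi_m$ sensors are always active.

An active sensor sends $d_0\lfloor U_m+D_m\rfloor$, where the $D_m$ are independent and uniform on $[0,1)$. Its average power is at most $\frac94d_0^2\pi_m\le\frac34p_m$. Put
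$$A_0=\sum_{\text{active}}\lfloor U_m+D_m\rfloor,\qquad\tilde S_0=A_0\Big/\sum_{\text{active}}\beta_m .$$
Given the observations and the active set, the rounding errors are independent, centered, and confined to intervals of length one. By Hoeffding's lemma, $\tilde S_0-S$ is subgaussian with variance proxy at most $5/(b\sum\pi_m)$.

In both cases the variance proxy of $\tilde S_0-S$ is at most $C\ell^3/\lambda(x_1)$. By (10), this is at most $C\delta_0^2/\ell^3$.

*Accurate sensors.* Sensor $i$ computes $A_i=\lfloor U_i/(\beta_i\delta_i)\rfloor$ and sends $d_i(A_i\bmod q_i)$. If $q_i=1$, this is zero. If $q_i\ge2$, it is less than $d_{i-1}\le\sqrt{p_i}$. Its power constraint holds in both cases.

*Decoding.* Consider the event
$$|Z|<\ell/2,\qquad|S|\le\ell,\qquad|\tilde S_0-S|\le2\delta_0,\qquad|W_i|\le\beta_i\delta_i\quad(1\le i\le k).$$
By (10), $\beta_i\delta_i\ge\ell^3/\sqrt8$, so this event fails with probability at most $C2^\ell e^{-c\ell^2}$. When it holds, rounding $Y$ to $d_k\mathbb Z$ removes $Z$. The mixed-radix digits of the result are $A_0$ and the residues $A_i\bmod q_i$.

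Suppose the AV holds $\tilde S_{i-1}$ with $|\tilde S_{i-1}-S|\le2\delta_{i-1}$. If $q_i\le8$, then $\delta_i\ge\delta_{i-1}$, and it keeps $\tilde S_i=\tilde S_{i-1}$. If $q_i>8$, it chooses the point of $\delta_i(A_i+q_i\mathbb Z)$ nearest to $\tilde S_{i-1}$. These points are $8\delta_{i-1}$ apart, and
$$|\delta_iA_i-\tilde S_{i-1}|\le2\delta_i+2\delta_{i-1}<4\delta_{i-1},$$
so the chosen point is $\delta_iA_i$. In both cases $|\tilde S_i-S|\le2\delta_i$.

The AV outputs $\tilde S_k$ clipped to $[-\ell,\ell]$. By Cauchy–Schwarz, the failure event adds at most $C2^{-\ell}$ to the distortion. Taking $x=1+\sum p_m$ shows that $\Theta\le2^{\ell+1}$. The distortion is thus at most $4\delta_k^2+C/\Theta\le C64^K\ell^8/\Theta$.

Finally, draw the shifts and dithers independently over a long block. By the law of large numbers, some realization meets all power constraints and at most doubles the distortion. Fixing it gives a deterministic code. ∎

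**Corollary 1.** *Under the weighted sum-power constraint, (9) holds for $J_S(P_T)$ with $s+\Theta$ replaced by*
$$\frac1{J_S^U(P_T)}+\sup\Big\{\Theta:\sum_m p_m/g_m\le1\Big\},$$
*and with $\ell$ computed from the $g_m$ in place of the $p_m$.*

*Proof:* Apply Theorem 2 to each allocation. We have $p_m\le g_m$ and $\Theta\ge1$, and the maximum of $1+s$ over allocations is $1/J_S^U(P_T)$. ∎

### B. Field Reconstruction

Let $J_F$ be the infimum of $\sum_m\|U_m-\hat U_m(Y)\|^2/N$. This is the field reconstruction metric of [1] with unit weights.

**Theorem 3.** *If $\sum_mp_m\le e^M-1$, then*
$$c\,\big(M+BJ_S(\boldsymbol P)\big)\le J_F(\boldsymbol P)\le2\big(M+BJ_S(\boldsymbol P)\big).$$
*Hence Theorem 2 also determines $J_F$, within the same factor up to a constant.*

*Proof:* The choice $\hat U_m=\beta_m\hat S$ gives the upper bound. Conversely, the signals are independent given $S$, so
$$I(W_1,\dots,W_M;Y|S)\le\tfrac N2\log\Big(1+\sum_mp_m\Big)\le NM/2 .$$
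The Gaussian rate-distortion bound gives $J_F\ge M/e$. If $B>0$, the estimate $\hat S=\sum_m\beta_m\hat U_m/B$ gives $BJ_S\le2J_F+2$. Together these prove the lower bound. ∎

## IV. EXAMPLES

Each network below has one accurate sensor, labeled 0, and a sum-power constraint. Sensor 0 has the best observation and a poorer link than every noisy sensor that the AV can hear.

### A. Metrics

**Example 1 (the cut-set bound fails).** Take $n\ge2$ noisy sensors with $b_m=1$ and $g_m=2n$, and let $b_0=n^2$, $g_0=n$. By (1), $J_S^U$ is of order $1/n$ and $J_S^L\le2/n^2$. For every allocation, the choice $x=n$ gives $\Theta\le3n$. By Corollary 1,
$$\frac c{n\log^{27}n}\le J_S(P_T)\le J_S^U(P_T)\le\frac Cn .$$
AF is nearly optimal, and the lower metric is wrong by a factor $n^{1-o(1)}$.

Using all cuts does not repair this. The single-letter cut-set conditions ask for a test channel $p(\hat s|u)$ and inputs $\prod_mp(x_m|u_m)$ such that
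$$I(U_{\mathcal T^c};\hat S\,|\,U_{\mathcal T})\le I(X_{\mathcal T^c};Y\,|\,U_{\mathcal T})\quad\text{for every set }\mathcal T\text{ of sensors}.$$
Let $X_m=U_m/\sqrt2$ for the noisy sensors, and let $X_0$ be an independent Gaussian of variance $n/2$. This meets the power constraint. Let $\hat S$ be $U_0/\beta_0$ plus independent Gaussian noise of variance $8/n^2$.

If $0\in\mathcal T$, the left side is zero. Otherwise, with $k=|\mathcal T|$, the condition follows from
$$\frac{n^2}8\Big(\frac1{1+k}+\frac1{n^2}\Big)\le\frac{3n^2}{8(1+k)}\le\frac n2+\frac{(n-k)^2}{2(1+k)},$$
where the last step uses $nk+(n-k)^2\ge3n^2/4$. The cut-set conditions thus permit distortion $9/n^2$.

**Example 2 (the two metrics do not determine the distortion).** Fix an integer $v\ge2$, and let $v\le n\le v^2$. Take $n$ noisy sensors with $b_m=v/n$ and $g_m=v^2(1+b_m)$, and let $b_0=v^2$, $g_0=v$.

The noisy sensors have $h_m=v^2$ and $\sum b_m=v$. So both metrics in (1) are *exactly independent of $n$*, and they have orders $1/v$ and $1/v^2$.

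For every allocation, the choice $x=v$ gives $\Theta\le v+2v^3/n\le3v^3/n$. Conversely, it is feasible to give every sensor the received power $p=v^2/(2n)$. Then $xL(x)\ge v^2$ for $x<p$, and $xL(x)\ge vp$ for $x\ge p$, so $\Theta\ge v^3/(2n)$. By Corollary 1,
$$\frac{c}{\log^{27}v}\cdot\frac n{v^3}\le J_S(P_T)\le C\log^8v\cdot\frac n{v^3}.$$
As $n$ increases from $v$ to $v^2$, the optimal distortion moves from the lower metric to the upper metric, up to these logarithms.

### B. Path Planning

Deploy sensor 0 together with both extreme groups of Example 2, of sizes $v$ and $v^2$. Suppose the AV must choose between two stops. At the first, it hears sensor 0 and the small group, with the values $g_m$ of Example 2. At the second, it hears sensor 0 and the large group, with those values doubled. The unheard group has gain zero.

Without the doubling, each metric in (1) would take the same value at both stops. With it, both metrics strictly prefer the second stop. Yet the calculation of Example 2 shows that the optimal distortion is $v^{-2+o(1)}$ at the first stop and $v^{-1+o(1)}$ at the second. A planner that follows either metric therefore loses a factor $v^{1-o(1)}$. Planning with the metric of Corollary 1 loses only a polylogarithmic factor whenever $K$ is bounded.

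## V. CONCLUSIONS

For networks with a bounded number of accurate sensors, the optimal distortion is determined up to polylogarithmic factors by the AF term $s$ and the lattice term $\Theta$. Under inverse matching, the gap observed in [1] can be due to either metric. What decides is whether individual sensors are loud enough to transmit above the accurate sensor's signal, which neither metric records.

The results have two limitations. The powers of $\ell$ are large and have not been optimized, so the bounds describe scaling and do not improve the five-sensor curves of [1] numerically. Also, although Theorem 1 holds for all networks, Theorem 2 loses a factor exponential in $K$. We have not characterized networks with many accurate sensors.

## APPENDIX A
## SUBGAUSSIAN INEQUALITIES

Call a random vector $w\in\mathbb R^N$ *subgaussian* if $\mathbb Ee^{\langle x,w\rangle}\le e^{|x|^2/2}$ for all $x$. Such a vector is centered and has $\|w\|^2\le N$. By Jensen's inequality, its conditional expectations are subgaussian. Define
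$$\omega(\xi)\triangleq\sup\mathbb E\langle\xi,w\rangle,$$
where $w$ ranges over subgaussian vectors jointly distributed with $\xi$. Since $w$ may be replaced by $\mathbb E[w|\xi]$, this is a seminorm, and $\omega(\xi)\le\sqrt N\|\xi\|$.

Parts (a) and (d) of the next lemma are known; see [16] and [17].

**Lemma 1.** *For square-integrable random vectors the following hold.*

*(a) If $w$ is subgaussian conditionally on $A$, then $|\mathbb E\langle\xi,w\rangle|\le\|\xi\|\sqrt{2I(\xi;w|A)}$.*

*(b) If $Z$ is independent of $\xi$, then $I(\xi;\xi+Z)\le N\log(1+\omega(\xi)/N)+N$.*

*(c) If the $\xi_m$ are independent given $S$, then*
$$\omega\Big(\sum\xi_m\Big)\le\Big(N\sum\|\xi_m\|^2\Big)^{1/2}+\sum\|\xi_m\|\sqrt{2I(S;\xi_m)}.$$

*(d) Let $A,U$ be jointly Gaussian standard vectors with cross-covariance $\rho I$. If $A-U-R$ is a Markov chain, then $I(A;R)\le\rho^2I(U;R)$. In particular, $I(S;R)\le b_mI(U_m;R)$ whenever $S-U_m-R$ is a Markov chain.*

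*Proof:* (a) The Donsker–Varadhan inequality gives $\theta\,\mathbb E\langle\xi,w\rangle\le I(\xi;w|A)+\theta^2\|\xi\|^2/2$ for all real $\theta$. Optimize over $\theta$.

(b) Let $e(r)=\|\xi-\mathbb E[\xi|\xi+rZ]\|^2\le Nr^2$. The vector $w=\mathbb E[Z|\xi+rZ]$ is subgaussian, and the estimation error equals $r(w-Z)$. Hence $e(r)=r\,\mathbb E\langle\xi,w\rangle\le r\,\omega(\xi)$. The I-MMSE identity [18] states that $I(\xi;\xi+Z)=\int_1^\infty e(r)r^{-3}dr$. Use the first bound on $e(r)$ for $r\le1+\omega(\xi)/N$ and the second for larger $r$.

(c) The vectors $\xi_m-\mathbb E[\xi_m|S]$ are orthogonal, which gives the first term. For the second, apply (a) to $\mathbb E\langle\mathbb E[\xi_m|S],w\rangle=\mathbb E\langle\xi_m,\mathbb E[w|S]\rangle$.

(d) The conditional entropy power inequality and convexity give
$$e^{-2I(A;R)/N}\ge\rho^2e^{-2I(U;R)/N}+1-\rho^2\ge e^{-2\rho^2I(U;R)/N}.\qquad∎$$

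## APPENDIX B
## CHOICE OF THE NOISE COVARIANCES

The next lemma enlarges the channel noise in the directions where doing so costs little entropy. In the resulting noise, the Fisher information is large in every direction.

**Lemma 2.** *Let $\ell\ge2$ and $V=\sum X_m$, with $\sum\|X_m\|^2\le2^\ell N$. There are deterministic matrices $Q_0\succeq I$ and $Q_j\succeq2Q_{j-1}$ $(j\ge1)$ such that, for every $j$:*

*(i) the vector $\psi=\mathbb E[Z\,|\,Q_j^{-1/2}V+Z,\,S]$ satisfies $\mathbb E\psi\psi^T\succeq I/\ell$;*

*(ii) $h(V+Q_j^{1/2}Z|S)-h(V+Z|S)\le\frac N2\log2^j+N$.*

*Proof:* Let $\Phi(Q)=h(V+Q^{1/2}Z|S)$ and
$$\Psi(Q)=\Phi(Q)-\tfrac12\log\det(2\pi eQ)=I(V;V+Q^{1/2}Z|S).$$
The function $\Phi$ is nondecreasing, while $\Psi$ is nonnegative and nonincreasing. In particular both are continuous. Since the $X_m$ are independent given $S$, we have $\Psi(I)\le\frac N2\log(1+2^\ell)\le N\ell/2$.

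Put $Q_0^-=I$ and $Q_j^-=2Q_{j-1}$. Let $Q_j$ minimize
$$\Phi(Q)-\frac1{2\ell}\log\det Q\qquad\text{over }Q\succeq Q_j^-.$$
A minimizer exists because $\Psi\ge0$ makes the objective coercive.

For $H\succeq0$, de Bruijn's identity in matrix form [19] states that the derivative of $\Phi$ at $Q_j$ in the direction $Q_j^{1/2}HQ_j^{1/2}$ is $\frac12\operatorname{tr}(H\,\mathbb E\psi\psi^T)$. By minimality, this is at least $\operatorname{tr}(H)/(2\ell)$, which proves (i).

Let $\Delta_i=\frac12\log(\det Q_i/\det Q_i^-)$ and $\Delta=\sum_{i\le j}\Delta_i$. Minimality gives $\Psi(Q_i)+(1-1/\ell)\Delta_i\le\Psi(Q_i^-)$. Since $\Psi(Q_i^-)\le\Psi(Q_{i-1})$ for $i\ge1$, summing yields
$$\Psi(Q_j)+(1-1/\ell)\Delta\le\Psi(I).$$
Thus $\Delta\le N\ell$, and
$$\Phi(Q_j)-\Phi(I)=\Psi(Q_j)-\Psi(I)+\Delta+\tfrac N2\log2^j\le\frac\Delta\ell+\tfrac N2\log2^j.\qquad∎$$

## APPENDIX C
## THE DECODABILITY LEMMA

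**Lemma 3.** *Let $\ell\ge2$ be an integer and $\tau=1/(8\ell^5)$. Consider at most $2^\ell$ sensors, with $b_m\le\tau^2/2$ and $\sum\|X_m\|^2\le2^\ell N$. Let $Y=\sum X_m+Z$ and $\psi=\mathbb E[Z|Y,S]$, and suppose that $F\triangleq\mathbb E\psi\psi^T\succeq I/\ell$. Then there are channels $X_m\to\hat X_m$, with $\hat X_m$ distributed like $X_m$, such that*
$$\sum\|X_m-\hat X_m\|^2\le C\ell^4N,\qquad I(X_m;\hat X_m)\le\ell\tau^{-2}\|X_m\|^2+2^{1-3\ell}N.$$

*Proof:* Let $\rho_m^2=b_m/(1+b_m)$. With fresh standard Gaussian vectors $N_m,N_m',N_m''$, realize the model as
$$S_m=\tau S+\sqrt{1-\tau^2}\,N_m,\qquad\frac{U_m}{\sqrt{1+b_m}}=\frac{\rho_m}\tau S_m+\sqrt{1-\frac{\rho_m^2}{\tau^2}}\,N_m',$$
and put $Z_m=\tau Z+\sqrt{1-\tau^2}\,N_m''$.

Let $e_{m,j}$ be the minimum mean squared error in estimating $X_m$ from $S_m$ and $j$ observations of $X_m$ in independent Gaussian noise of covariance $\tau^2I$. Put $e_j=\sum_me_{m,j}$. Steps 1–3 prove that
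$$e_{j+1}\le9\ell^2N+e_j/2.\tag{11}$$

*Step 1: an orthogonality relation.* Fix $j$. Let $\Omega_m$ consist of $S_m$ and $j$ observations made with fresh noise. Take the next observation to be $O_m=X_m+\tau Z_m$. Set
$$u_m=X_m-\mathbb E[X_m|\Omega_m,O_m],\qquad\eta=\sqrt{Ne_{j+1}},$$
so that $\|u_m\|^2=e_{m,j+1}$.

The pair $(Y,S)$ is a function of $(S_m,O_m)$ and of
$$S-\tau S_m,\qquad Z-\tau Z_m,\qquad(N_k,N_k')_{k\ne m}.$$
The displayed variables are jointly independent of $(X_m,\Omega_m,O_m)$. Hence $\mathbb E\langle\psi,u_m\rangle=0$ for every $m$.

Given $(S,Z)$, the $u_m$ are independent, so $\|\sum(u_m-\mathbb E[u_m|S,Z])\|^2\le e_{j+1}$. Write $\psi_*(S,Z)=\mathbb E[\psi|S,Z]$. Since $\|\psi\|^2\le N$, we obtain
$$\Big|\sum\mathbb E\langle\psi_*(S,Z),u_m\rangle\Big|\le\eta.\tag{12}$$

Expand $\psi_*=\sum_k\psi_k$ by Hermite degree in $(S,Z)$, and let $T_\theta\psi_*=\sum_k\theta^k\psi_k$ be the Ornstein–Uhlenbeck operator. Define
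$$f(\theta)=\sum_m\mathbb E\big\langle T_\theta\psi_*(S_m,Z_m),u_m\big\rangle=\sum_kf_k\theta^k .$$
The chain $(S,Z)-(S_m,Z_m)-u_m$ is Markov, so (12) says that $|f(\tau)|\le\eta$. Cauchy–Schwarz gives $|f_k|\le2^{\ell/2}\eta$ for all $k$.

Since $\mathbb E[\psi|S]=0$ and $\mathbb E\psi Z^T=F$, we have $\psi_0=0$ and $\psi_1(s,z)=Fz$. Moreover, $\tau Z_m+u_m$ is a function of $(\Omega_m,O_m)$. Therefore
$$f_0=0,\qquad-\tau f_1=\sum\mathbb E\langle Fu_m,u_m\rangle\ge e_{j+1}/\ell.\tag{13}$$

*Step 2: a uniform bound on $f$.* Let $|\theta|\le1/2$. For almost every $s$, the vector $\psi_*(s,Z)$ is subgaussian, by two applications of Jensen's inequality. Mehler's formula writes $T_\theta\psi_*(s,z)$ as
$$\mathbb E\,\psi_*\big(\theta s+\sqrt{1-\theta^2}\,\zeta,\ \theta z+\sqrt{1-\theta^2}\,\zeta'\big),$$
with $\zeta,\zeta'$ independent standard Gaussian vectors. Since $Z_m$ is independent of $(\Omega_m,X_m)$, one more application of Jensen's inequality shows that $w=T_\theta\psi_*(S_m,Z_m)$ is subgaussian conditionally on $(\Omega_m,X_m)$. In particular, it is conditionally centered.

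Draw $X_m'$ from the conditional law of $X_m$ given $(\Omega_m,O_m)$, using fresh randomness. Then
$$\mathbb E\langle w,u_m\rangle=-\mathbb E\big\langle w,\,X_m'-\mathbb E[X_m|\Omega_m]\big\rangle .$$
The second vector has squared norm $e_{m,j}$. By data processing and the Gaussian capacity bound,
$$I(X_m';w|\Omega_m)\le I(X_m';O_m|\Omega_m)=I(X_m;O_m|\Omega_m)\le\frac{e_{m,j}}{2\tau^2}.$$
Lemma 1(a) gives $|\mathbb E\langle w,u_m\rangle|\le e_{m,j}/\tau$. Summing over $m$,
$$|f(\theta)|\le e_j/\tau\qquad(|\theta|\le1/2).\tag{14}$$

*Step 3: isolating the linear term.* Let $\tilde f(\theta)=\sum_{k\le\ell}f_k\theta^k$. On $[-\frac12,\frac12]$ we have $|f-\tilde f|\le\eta$, and hence $|\tilde f|\le e_j/\tau+\eta$ by (14).

Markov's inequality for polynomials [20] states that a polynomial $P$ of degree at most $\ell$ satisfies $\sup|P'|\le2\ell^2\sup|P|$ on an interval of length one. Applying it twice and using Taylor's formula,
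$$|\tilde f(\tau)-\tau f_1|\le2\ell^4\tau^2\Big(\frac{e_j}\tau+\eta\Big)\le\frac{e_j}{4\ell}+\eta .$$
Also $|\tilde f(\tau)|\le2\eta$. With (13), this gives
$$e_{j+1}\le3\ell\sqrt{Ne_{j+1}}+\frac{e_j}4\le\frac{e_{j+1}}2+\frac{9\ell^2N}2+\frac{e_j}4,$$
which is (11). Since $e_0\le2^\ell N$, iteration yields $e_\ell\le19\ell^2N$.

*Step 4: removing the side information.* Fix $m$, and let $\Omega=(S_m,O)$, where $O$ collects $\ell$ noisy observations of $X_m$. Define a Markov kernel as follows. Given a value of $X_m$, draw $\Omega$ from its conditional law, and then draw a new value from the conditional law of $X_m$ given $\Omega$. Iteration produces a stationary chain $X^0=X_m,X^1,X^2,\dots$ with $\|X^i-X^{i+1}\|^2=2e_{m,\ell}$.

Take $\hat X_m=X^{3\ell}$. By the triangle inequality,
$$\sum_m\|X_m-\hat X_m\|^2\le2(3\ell)^2e_\ell\le C\ell^4N.$$

Let $\iota_r=I(X^0;X^r)$, and let $(S_m,O)$ be the variable drawn between $X^0$ and $X^1$. For $r\ge1$,
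$$\iota_r\le I(S_m;X^r)+I(O;X^r|S_m).$$
The last term is at most $I(O;X^1|S_m)\le\ell\|X_m\|^2/(2\tau^2)$.

The pair $(S_m,X^1)$ has the law of $(S_m,X_m)$, and $X_m$ is a function of $U_m$. The squared correlation between $S_m$ and $U_m$ is $\rho_m^2/\tau^2\le1/2$. So Lemma 1(d) gives $I(S_m;X^r)\le\iota_{r-1}/2$ for $r\ge2$. For $r=1$, we have $I(S_m;X^1)\le I(S_m;U_m)\le N$. By induction,
$$\iota_r\le\ell\tau^{-2}\|X_m\|^2+2^{1-r}N,$$
and $r=3\ell$ completes the proof. ∎
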